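# Dynamic Pricing for Air Cargo with Optimal Offloading: An Almost-Polynomial Approximation Scheme under Regular Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an airline should price cargo on a single-leg flight when weights and volumes are revealed only at departure. The airline then chooses which indivisible shipments to offload, at shipment-specific penalties. With $m$ booking types and $T$ periods, the exact Markov decision process has exponentially many states. We assume bounded sizes and penalties, bounded size densities, capacities at least proportional to $T$, and smooth, strongly concave revenue curves with interior optimal sale probabilities. Under these assumptions we prove three results, with constants independent of $m$. First, the expected offloading cost is within $O(\log T)$ of a minimum of polynomially many convex functions. Second, a polynomial-time strategy that tracks one weight counter and one volume counter loses $O(\log T)$ against the optimal strategy. Third, for every $\varepsilon\in(0,1)$, a randomized strategy loses at most $\varepsilon$ over the entire horizon and computes each price in time $(mT)^{O(\log\log mT)}\varepsilon^{-O(1)}$. The last result rests on an iteration that tightens upper bounds on the value function at a rate independent of the horizon and the number of states. The results also cover the customary model with convex Lipschitz penalties on total excess weight and volume.

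## 1. Introduction

An airline sells cargo space before it knows what it will have to carry. A forwarder books a shipment of a certain type, and the actual weight and volume become known shortly before departure. If the accepted shipments do not fit, some are left behind. The cost depends on which ones: offloading medicine is more expensive than offloading spare parts.

Pricing this space is difficult for two reasons. The expected cost at departure depends on the number of accepted bookings of every type, so the state of the dynamic program is high-dimensional. In addition, that cost is the expected value of a random knapsack problem with two constraints.

Du, He, and Lin (2024) formulate the pricing problem as a Markov decision process (MDP). Like much of the literature, they replace the knapsack problem by separate penalties on total excess weight and total excess volume, and then aggregate the state. Their performance bound grows like the square root of the number of bookings. Two questions remain. Can the offloading decision be kept in the model? And how close to the true optimum can one get without enumerating the states? A useful answer must allow many types, since their larger example has 27 types and only about 22 expected requests.

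We address both questions under Assumptions 1 and 2 below. These require bounded shipments with bounded size densities, capacities at least proportional to the horizon, and regular revenue curves. Demand may vary over time, and no non-degeneracy is required of the loading problem. Our contributions are as follows.

- **Structure of the offloading cost (Theorem 1).** Up to an error of $O(\log T)$, all uncertainty about sizes and penalties can be replaced by one bivariate normal shock to the load. Its covariance is that of the cargo the airline plans to load. It follows that the expected cost is within $O(\log T)$ of a minimum of $O(T^9)$ convex functions, whatever the number of types.
- **A two-counter strategy (Theorem 2).** The airline solves $O(\log\log T)$ concave programs and then adjusts prices using two counters. The optimality gap is $O(\log T)$ from every state.
- **An approximation scheme for the exact MDP (Theorem 3).** The optimality gap can be reduced to any $\varepsilon$ in time $(mT)^{O(\log\log mT)}\varepsilon^{-O(1)}$ per price. The gap is additive and covers the whole horizon. Its unit is the largest penalty for offloading one shipment.

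The third result shows that, with regular demand, the exponential state space does not force exponential computation. It is a complexity result. The running time is slightly more than polynomial, and its exponent depends on the constants in the assumptions. We report no numerical experiments.

Section 2 reviews related work, and Section 3 states the model. Section 4 develops the two-counter strategy, and Section 5 develops the approximation scheme. Section 6 concludes.

## 2. Literature Review

Amaruchkul, Cooper, and Gupta (2007) formulated single-leg cargo booking as an MDP with sizes revealed at departure, and proposed heuristics and bounds. Huang and Chang (2010) and Zhuang, Gumus, and Zhang (2012) gave further heuristics, and Barz and Gartner (2016) treated networks. Levin, Nediak, and Topaloglu (2012) let the airline optimize the loading at departure. These papers control which requests to accept. The closest work to ours is the pricing model of Du et al. (2024), who also proposed using second moments to set a safety margin.

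For passenger overbooking, Kunnumkal, Talluri, and Topaloglu (2012) proved asymptotic optimality, and Dai, Kleywegt, and Xiao (2019) obtained a loss of $O(\sqrt T)$. Freund and Zhao (2023) obtained bounded loss for one resource, a fixed set of types, and a common denied-service cost. They identify type-dependent costs as an open direction. We allow such costs, but we study pricing and compare with the optimal strategy, so we do not settle their question about fixed fares and a hindsight benchmark.

When resource consumption is known, Gallego and van Ryzin (1994) showed that a fixed price loses $O(\sqrt T)$. Jasin (2014) obtained $O(\log T)$ on networks by linear price corrections, and Wang and Wang (2022) obtained $O(1)$ for one product by re-solving. Our feedback rule is a regularized version of Jasin's. The new step is to show that two counters suffice when the terminal cost depends on all $m$ coordinates.

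Approximation schemes for stochastic knapsack and related dynamic programs appear in Li and Yuan (2013) and Fu, Li, and Xu (2018). In their adaptive problems, sizes are observed on insertion and the error is a fraction of the total value. Sparse sampling (Kearns, Mansour, and Ng 2002) avoids dependence on the number of states but is exponential in the horizon. Grill et al. (2019) use smoothness of the Bellman operator to obtain polynomial dependence on accuracy for a fixed discount factor. Our scheme has to control the dependence on the horizon as well.

We borrow several techniques. Section 5 uses the exponential transformation of linearly solvable control (Kappen 2005, Todorov 2009). Satoh, Kappen, and Saeki (2017) iterate path integrals for problems that are not linearly solvable. Our comparison of revenue with entropy is a case of relative smoothness (Lu, Freund, and Nesterov 2018). Turning a logarithmic error into a small one parallels the boosting of approximate counting by Sinclair and Jerrum (1989). Theorem 1 uses interpolation of a smoothed maximum, in the manner of Chatterjee (2006) and Chernozhukov, Chetverikov, and Kato (2013). Lemma 3 uses an isolation argument of the kind in Beier and Vöcking (2006).

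## 3. Problem Statement

### 3.1. Preliminaries

In each period $t=0,\dots,T-1$, at most one request arrives, independently of other periods. It has type $i\in\{1,\dots,m\}$ with probability $\alpha_{ti}$. The airline quotes a price per unit of chargeable weight, and the customer books if her reservation price is at least that high.

We take the sale probability $q$ as the decision. If $F_{ti}$ is the continuous distribution function of the reservation price and $Q_i$ is the expected chargeable weight, the expected revenue from the request is
$$\rho_{ti}(q)=Q_i\,q\,F_{ti}^{-1}(1-q).$$

At departure, each booking produces a shipment $(a,c)$. Here $a\in\mathbb R^2$ lists its weight and volume, and $c$ is the penalty for offloading it. Given the types, shipments are independent of each other and of the booking process, and their laws depend only on the type. The components of one shipment may be dependent. The airline chooses a set $O$ of shipments to offload and pays
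$$L=\min_O\Big\{\sum_{j\in O}c_j+P\Big(\sum_{j\notin O}a_j\Big)\Big\}. \tag{1}$$
The function $P$ vanishes on $[0,C_w]\times[0,C_v]$, where $C_w$ and $C_v$ are the capacities. We allow two cases.

- *Hard capacities:* $P=\infty$ outside this rectangle, so (1) is a knapsack problem.
- *Soft capacities:* $P$ is convex, nondecreasing, and 1-Lipschitz.

Fix constants $\kappa\in(0,1/6)$ and $\nu\in(0,1)$.

**Assumption 1 (cargo).** Every shipment lies in $[0,1]^3$. For every type, $a$ has a density bounded by $1/\kappa$. The capacities satisfy $C_w,C_v\ge\kappa T$.

**Assumption 2 (demand).** Every $\rho_{ti}$ is concave on $[0,1]$ and twice continuously differentiable on $[\kappa,1-\kappa]$, where $\nu\le-\rho_{ti}''\le1/\nu$. Moreover, $\rho_{ti}'(3\kappa)\ge1$ and $\rho_{ti}'(1-3\kappa)\le0$.

Assumption 2 holds, for suitable $\kappa$ and $\nu$, when reservation prices are Weibull with shape at least one and the parameters and the $Q_i$ range over compact sets of positive numbers. This includes exponential reservation prices.

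**Remark 1.** Take a separable soft $P$, choose the money unit so that its slopes are at most $1/2$, and set $c\equiv1$. Offloading is then never useful. This gives the model of Du et al. (2024), with bounded sizes and Lipschitz penalties.

Throughout, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $\kappa$ and $\nu$. We assume that $T$ exceeds such a constant. Shorter horizons have polynomially many states and can be handled by backward induction. Running times count arithmetic operations, random draws, and evaluations of elementary functions, $\rho_{ti}$, $\rho_{ti}'$, $P$, and the distribution functions of shipments.

### 3.2. Model Formulation

The state at time $t$ is the vector $x\in\mathbb N^m$ of accepted bookings, with $\|x\|_1\le t$. Let $\Phi(x)$ be the expectation of (1), let $e_i$ be the $i$th unit vector, and put $e_0=0$. The optimal expected profit satisfies $V_T=-\Phi$ and
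$$V_t(x)=V_{t+1}(x)+\sum_i\alpha_{ti}\max_{0\le q\le1}\Big\{\rho_{ti}(q)-q\big(V_{t+1}(x)-V_{t+1}(x+e_i)\big)\Big\}. \tag{2}$$
An extra shipment can always be offloaded, so
$$0\le\Phi(x+e_i)-\Phi(x)\le1. \tag{3}$$
By induction, every opportunity cost in (2) lies in $[0,1]$. Optimal sale probabilities therefore lie in $[3\kappa,1-3\kappa]$.

We will apply the Bellman operator to functions whose increments may lie outside $[0,1]$, and we extend it for this purpose. Let $\tilde\rho_{ti}$ be the continuously differentiable function on $(0,\infty)$ that equals $\rho_{ti}$ on $[\kappa,1-\kappa]$ and has second derivative $-1/q$ elsewhere. Let $\chi(s)=s-\kappa-s\log(s/\kappa)$ for $s<\kappa$, and let $\chi(s)=0$ otherwise. Extend both functions to zero by continuity. Define
$$\mathcal R_t(p)=\sum_{i=1}^m\alpha_{ti}\tilde\rho_{ti}(p_i/\alpha_{ti})+\chi(p_0),\qquad
\mathcal T_tU(x)=\max_p\Big\{\mathcal R_t(p)+\sum_{i=0}^mp_iU(x+e_i)\Big\}.$$
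The maximum is over all probability vectors $p=(p_0,\dots,p_m)$, with types having $\alpha_{ti}=0$ omitted. Put $\beta_0=\nu$ and $\beta_1=2/(\kappa^2\nu)$.

**Lemma 1.** *Let Assumption 2 hold.*

*(a) For any terminal cost satisfying (3), $V_t=\mathcal T_tV_{t+1}$.*

*(b) If $p$ attains $\mathcal T_tU(x)$, then for every function $Y$,*
$$\frac1{\beta_0}\log\sum_ip_ie^{\beta_0Y(x+e_i)}\le\mathcal T_t(U+Y)(x)-\mathcal T_tU(x)\le\frac1{\beta_1}\log\sum_ip_ie^{\beta_1Y(x+e_i)}.$$

We call $U=(U_t)$ an *upper function* if $U_T\ge-\Phi$ and $U_t\ge\mathcal T_tU_{t+1}$ at every state. Since $\mathcal T_t$ is monotone, every upper function dominates $V$. All proofs are in the Appendix.

## 4. Effective-Load-based Approximation Method

### 4.1. Approximation of the Offloading Cost with Second-Order Information

For shadow prices $\lambda\in\mathbb R_+^2$, define
$$f(\lambda)=\min\{c,\lambda\cdot a\},\qquad g(\lambda)=\max_{s\in[0,T]^2}\{\lambda\cdot s-P(s)\}.$$
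The function $g$ is convex and $O(T)$-Lipschitz, with $g(0)=0$ and $g(\lambda)\ge\kappa T\|\lambda\|_1$.

By duality, the fractional relaxation of (1) has value $\max_{\lambda\ge0}\{\sum_jf_j(\lambda)-g(\lambda)\}$. The maximum is attained in $\Lambda=[0,2/\kappa]^2$. If we fix an optimal load vector, a basic optimal solution splits at most two shipments, and these can be offloaded. Hence
$$0\le L-\max_\Lambda\Big\{\sum_jf_j-g\Big\}\le2. \tag{4}$$

A *composition* is a vector $n\in\mathbb R_+^m$ with $\|n\|_1\le T$. To each composition we append $n_{m+1}=T$ fictitious shipments, with $c=0$ and $a$ uniform on $[0,1]^2$. They do not change the cost, and they keep the covariance matrices below nonsingular when the flight is nearly empty. All sums weighted by $n_i$ include this extra type. A bar with subscript $i$ denotes expectation for type $i$.

For $\theta\in\Lambda$, the *loading rule* $\theta$ loads a shipment if $\theta\cdot a<c+\xi/T$. Here $\xi$ is an independent uniform variable on $[0,1]$ that breaks ties. Define the shipment's *effective load* $a^\theta$ and the rule's excess cost $h^\theta$ by
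$$a^\theta=a\,\mathbf 1\{\text{loaded}\},\qquad h^\theta(\lambda)=c\,\mathbf 1\{\text{offloaded}\}+\lambda\cdot a^\theta-f(\lambda).$$
Thus $h^\theta$ is one of the two *hinges* $(\lambda\cdot a-c)^+$ and $(c-\lambda\cdot a)^+$. Put
$$M_n=\sum_in_i\bar f_i-g,\qquad H_n^\theta=\sum_in_i\bar h_i^\theta,$$
$$A_\theta(n)=\max_\Lambda\,(M_n+H_n^\theta),\qquad S_\theta(n)=\sum_in_i\operatorname{Cov}_i(a^\theta).$$

The quantity $\max_\Lambda M_n$ is the offloading cost in the fluid model, which ignores fluctuations. Our approximation adds a normal shock:
$$\Psi_\Sigma(n)=E\max_{\lambda\in\Lambda}\{M_n(\lambda)+\lambda\cdot G\},\qquad G\sim N(0,\Sigma).$$
This function is convex in $n$, and its coordinate slopes lie in $[0,1]$.

Let $\mathcal K$ be the set of pairs $k=(\theta,\Sigma)$ in which $\theta$ belongs to a grid of mesh $T^{-3}$ in $\Lambda$, and $\Sigma$ is a symmetric integer matrix with eigenvalues in $[\kappa^5T/300,\,5T]$. Then $|\mathcal K|=O(T^9)$. The *mismatch* between a pair and a composition is
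$$\delta_k(n)=A_\theta(n)-\max_\Lambda M_n+\|\Sigma-S_\theta(n)\|.$$
It is small when the rule is nearly optimal in the fluid model and $\Sigma$ is nearly the covariance of the cargo it loads.

**Lemma 2.** *Under Assumption 1, every composition $n$ has a pair $k\in\mathcal K$ with $\delta_k(n)=O(1)$.*

For a sufficiently large constant $K_1$, define
$$\Psi_k(n)=\Big(1-\frac{K_1}{\sqrt T}\Big)\Psi_\Sigma(n)+\frac{K_1}{\sqrt T}\Big(A_\theta(n)+\|\Sigma-S_\theta(n)\|\Big),\qquad\Psi=\min_{k\in\mathcal K}\Psi_k.$$
Each $\Psi_k$ is convex on $\mathbb R_+^m$, with coordinate slopes within $O(T^{-1/2})$ of $[0,1]$.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) $|\Phi(x)-\Psi(x)|\lesssim\log T$ for every terminal state $x$.*

*(b) $|\Psi(n)-\Psi_\Sigma(n)|\lesssim\log T+\delta_k(n)/\sqrt T$ for every composition $n$ and every $k=(\theta,\Sigma)\in\mathcal K$.*

The fluid model can miss a cost of order $\sqrt T$. Theorem 1 recovers that cost from three covariance parameters.

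### 4.2. Two-Counter Pricing Strategy

A *plan* at state $(t,x)$ is an array $q=(q_{si})_{s\ge t}$ with entries in $[2\kappa,1-2\kappa]$. Its revenue and composition are
$$\operatorname{Rev}(q)=\sum_{s,i}\alpha_{si}\rho_{si}(q_{si}),\qquad n_i(q)=x_i+\sum_s\alpha_{si}q_{si}.$$
Define
$$B_t^k(x)=\max_q\{\operatorname{Rev}(q)-\Psi_k(n(q))\},\qquad B_t(x)=\max_kB_t^k(x).$$
Each $B_t^k(x)$ is the value of a concave program.

**Proposition 1.** *Under Assumptions 1 and 2, there is a constant $K_2$ such that*
$$U_t^0(x)=\frac1{\beta_0}\log\sum_{k\in\mathcal K}e^{\beta_0B_t^k(x)}+K_2\log T$$
*is an upper function. In particular, $V\le U^0\le B+O(\log T)$.*

To follow a plan $q$, choose a pair $(\theta,\Sigma)$ for $n(q)$ as in Lemma 2. Write $\bar a_i=\bar a_i^\theta$ and $p_{si}=\alpha_{si}q_{si}$, and set
$$N_s=\sum_ip_{si}\bar a_i\bar a_i^\top,\qquad\Gamma_s=\sqrt T\,I+\sum_{u=s}^{T-1}N_u.$$
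The two counters $y_s\in\mathbb R^2$ record how far the booked effective load is ahead of the plan. They start at $y_t=0$. In period $s$ they decrease by $\sum_ip_{si}\bar a_i$, and they increase by $\bar a_i$ if a type $i$ request books.

Let $w_s=\Gamma_s^{-1}y_s$ until the first time that its norm exceeds $\kappa/4$, and keep $w_s$ fixed from then on. The *two-counter strategy* offers type $i$ the price with sale probability
$$q_{si}(1-\bar a_i\cdot w_s). \tag{5}$$

**Proposition 2.** *Under Assumptions 1 and 2, from any state and for any plan $q$, strategy (5) has expected profit at least $\operatorname{Rev}(q)-\Psi(n(q))-O(\log T)$.*

It is unnecessary to solve all $|\mathcal K|$ programs to find a good plan. Start from any plan $q^0$. Given $q^j$, choose $(\theta_j,\Sigma_j)$ for $n(q^j)$ as in Lemma 2. Then let $q^{j+1}$ maximize $\operatorname{Rev}(q)-\Psi_{\Sigma_j}(n(q))$ to within one unit.

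**Theorem 2.** *Under Assumptions 1 and 2, at every state,*
$$|V_t(x)-B_t(x)|\lesssim\log T,\qquad 0\le U_t^0(x)-V_t(x)\lesssim\log T.$$
*After $O(\log\log T)$ rounds of the iteration above, the two-counter strategy for the resulting plan has optimality gap $O(\log T)$. It can be computed in time polynomial in $m$ and $T$.*

## 5. Simulation-based Approximation Method

### 5.1. Tightening an Upper Function

Let $U$ be an upper function. Its *residuals* are
$$r_t=U_t-\mathcal T_tU_{t+1}\quad(t<T),\qquad r_T=U_T+\Phi,$$
and they are nonnegative. Let $(X_s)$ be the Markov chain whose transition vector at $(s,x)$ attains $\mathcal T_sU_{s+1}(x)$. This chain is used only in simulation. For $\beta>0$, define
$$\omega_t^\beta(x)=-\frac1\beta\log E\Big[\exp\Big(-\beta\sum_{s=t}^Tr_s(X_s)\Big)\,\Big|\,X_t=x\Big]. \tag{6}$$

**Proposition 3.** *Let Assumption 2 hold, and let the terminal cost be any function satisfying (3). If $U$ is an upper function with $U-V\le D$ at every state, then $U'=U-\omega^{\beta_1}$ is an upper function, and*
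$$0\le U'-V\le\min\Big\{1-\frac{\beta_0}{\beta_1},\ \beta_1D\Big\}\,(U-V).$$
*Moreover, the expectation in (6) with $\beta=\beta_1$ is at least $e^{-\beta_1D}$.*

The gap first shrinks geometrically and then quadratically. Neither rate depends on $T$ or $m$. The last assertion explains why Section 4 needs logarithmic accuracy. When $D=O(\log T)$, the expectation in (6) is at least $T^{-O(1)}$, so polynomially many sample paths estimate it accurately.

### 5.2. The Approximation Scheme

We first replace the terminal cost by a function that can be evaluated efficiently.

**Lemma 3.** *Under Assumption 1, for any $\varepsilon,\pi\in(0,1)$, one can draw a function $\hat\Phi$ satisfying (3) such that, with probability at least $1-\pi$, $|\hat\Phi-\Phi|\le\varepsilon$ at all terminal states. Drawing it and evaluating it take time polynomial in $m$, $T$, $1/\varepsilon$, and $\log(1/\pi)$.*

The scheme starts from $U^0$ and applies Proposition 3 for $O(\log\log(T/\varepsilon))$ rounds, with terminal cost $\hat\Phi$. Each round estimates (6) by simulation and adds a small margin so that the result is again an upper function. No function is tabulated. A value is computed on request by recursive calls to the preceding round. The airline prices as in (2), using the last function in place of $V$ and clipping opportunity costs to $[0,1]$.

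**Theorem 3.** *Under Assumptions 1 and 2, with hard or soft capacities, for every $\varepsilon\in(0,1)$ there is a randomized pricing strategy with expected profit at least $V_0(0)-\varepsilon$ that computes each price in time*
$$(mT)^{O(\log\log mT)}\,\varepsilon^{-O(1)}.$$

**Remark 2.** The running time includes the simulated knapsack problems. The guarantee uses the original capacities, and the benchmark is the optimum over all pricing strategies in the exact MDP (2).

## 6. Conclusions

We studied air cargo pricing with the offloading decision kept in the model. Under bounded size densities, proportional capacities, and regular demand, the expected offloading cost has a simple approximate form. Two counters then suffice for a logarithmic optimality gap, uniformly in the number of types. Simulation reduces the gap to any $\varepsilon$, in time polynomial in $1/\varepsilon$ and almost polynomial in $mT$.

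We do not know whether the factor $\log\log mT$ can be removed from the exponent. Our analysis also excludes types that should be priced out of the market, and penalties that depend on the price paid. Finally, Proposition 3 uses nothing about cargo beyond (3), so it may be useful for other pricing problems in which an upper function with a logarithmic gap is available.

## Appendix. Proofs

We use Freedman's (1975) inequality in the following form. If a martingale starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$, then its absolute value reaches $z$ with probability at most $2\exp(-z^2/(2v+2bz))$.

### A.1. Proof of Lemma 1

(a) For $z\in[0,1]$, the concave functions $\rho_{ti}(q)-zq$ and $\tilde\rho_{ti}(q)-zq$ have the same maximizer, which lies in $[3\kappa,1-3\kappa]$, and the same maximum. These maximizers give a probability vector with $p_0\ge3\kappa$, so $\chi(p_0)=0$. Since $\chi\le0$ everywhere, this vector is optimal.

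(b) We have $\kappa\nu\le-q\tilde\rho_{ti}''(q)\le1/\nu$ except at the two joining points. For a direction $d$ with $\sum_{i\ge0}d_i=0$,
$$-d^\top\nabla^2\mathcal R_t(p)\,d=\sum_{i\ge1}\big(-q_i\tilde\rho_{ti}''(q_i)\big)\frac{d_i^2}{p_i}+\mathbf 1\{p_0<\kappa\}\frac{d_0^2}{p_0},\qquad q_i=\frac{p_i}{\alpha_{ti}}.$$
Cauchy–Schwarz gives $d_0^2\le\sum_{i\ge1}d_i^2/p_i$. The displayed form therefore lies between $1/\beta_1$ and $1/\beta_0$ times $\sum_{i\ge0}d_i^2/p_i$, which is the Hessian form of $\sum_ip_i\log p_i$.

The maximizer $p$ is interior, because $\tilde\rho_{ti}'$ and $\chi'$ tend to $+\infty$ at zero. Integrating along the segment from $p$ to any $p'$ shows that the objective defining $\mathcal T_tU(x)$ falls by an amount between $\mathrm{KL}(p'\|p)/\beta_1$ and $\mathrm{KL}(p'\|p)/\beta_0$, where $\mathrm{KL}$ is relative entropy. The claim follows from the variational formula
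$$\max_{p'}\Big\{\sum_ip_i'Y_i-\frac1\beta\mathrm{KL}(p'\|p)\Big\}=\frac1\beta\log\sum_ip_ie^{\beta Y_i}.\qquad\square$$

### A.2. Proof of Lemma 2

Let $D(\lambda)=\sum_in_iE_i\min\{c+\xi/T,\lambda\cdot a\}$. This function is concave and differentiable, with $\nabla D(\theta)=\sum_in_i\bar a_i^\theta$. Also $D\le T+2$ and $D-g\le M_n+2$.

Let $\theta$ maximize $D-g$ over $\mathbb R_+^2$. Since $g(\theta)\le T+2$, we have $\theta\in\Lambda$. Optimality gives
$$\nabla D(\theta)\cdot(\lambda-\theta)\le g(\lambda)-g(\theta)\quad\text{for all }\lambda\ge0. \tag{7}$$
By the definition of the loading rule and (7),
$$M_n(\lambda)+H_n^\theta(\lambda)\le D(\theta)+\nabla D(\theta)\cdot(\lambda-\theta)-g(\lambda)\le D(\theta)-g(\theta).$$
Hence $A_\theta(n)\le\max_\Lambda M_n+2$.

Let $\pi_i$ be the probability that the rule loads a type $i$ shipment. We claim that $\sum_in_i\pi_i\ge\kappa T$. If $\theta=0$, every shipment is loaded, including the $T$ fictitious ones. Otherwise, (7) at $\lambda=0$ gives $\nabla D(\theta)\cdot\theta\ge\kappa T\|\theta\|_1$. One coordinate of the expected load is then at least $\kappa T$, and the claim follows because sizes are at most one.

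For a unit vector $v$ and any $\mu$, the density bound gives $\Pr_i(|v\cdot a-\mu|\le s)\le3s/\kappa$. Taking $\mu=v\cdot\bar a_i^\theta$ and $s=\kappa\pi_i/6$ yields
$$\operatorname{Var}_i(v\cdot a^\theta)\ge E_i\big[(v\cdot a-\mu)^2\mathbf 1\{\text{loaded}\}\big]\ge\kappa^2\pi_i^3/72.$$
Since $\sum_in_i\le2T$, Jensen's inequality gives $\sum_in_i\pi_i^3\ge\kappa^3T/4$. The eigenvalues of $S_\theta(n)$ thus lie in $[\kappa^5T/288,\,4T]$.

Moving $\theta$ to the grid changes the conditional loading probability of any shipment by $O(T^{-2})$. It therefore changes $A_\theta(n)$ and $S_\theta(n)$ by $O(1/T)$. Rounding the entries of $S_\theta(n)$ gives the required $\Sigma$. $\square$

### A.3. Proof of Theorem 1

We first give two lemmas. For a function $F$ on $\Lambda$, let $Z(F)=\log\int e^F$, where the integral is against the uniform probability measure. Write $\langle\cdot\rangle_F$, $\operatorname{Var}_F$, and $\operatorname{Cov}_F$ for moments under the density $e^{F-Z(F)}$. The first and second derivatives of $Z$ in a direction $\psi$ are $\langle\psi\rangle_F$ and $\operatorname{Var}_F(\psi)$. If $F$ is $\ell$-Lipschitz, then
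$$\max F-O(\log(2+\ell))\le Z(F)\le\langle F\rangle_F\le\max F. \tag{8}$$
The first inequality follows by integrating near a maximizer. The second is the nonnegativity of relative entropy.

**Lemma 4.** *Let $F(\lambda)=F_0(\lambda)+\lambda\cdot\Omega^{1/2}\zeta$, where $F_0$ is fixed, $\zeta$ is standard normal, and $\Omega\succeq\sigma^2I$. Let $\psi$ be bounded, let $v\in\mathbb R^2$, and let $h$ be a hinge or an average of hinges. Then:*

*(a) $|E\operatorname{Cov}_F(\psi,\lambda\cdot v)|\le|v|\,E[|\langle\psi\rangle_F|\,|\zeta|]/\sigma$. In particular, $E\operatorname{Var}_F(\lambda\cdot v)\lesssim|v|^2/\sigma$.*

*(b) $E\operatorname{Var}_F(h)\lesssim E[\langle h\rangle_F|\zeta|]/\sigma$.*

*(c) $|E\operatorname{Var}_{F+\psi}(\lambda\cdot v)-E\operatorname{Var}_F(\lambda\cdot v)|\le2\|\psi\|_\infty|v|^2/\sigma^2$.*

*Proof.* Let $\partial_v$ denote differentiation with respect to the normal vector $\Omega^{1/2}\zeta$ in direction $v$. Then $\operatorname{Cov}_F(\psi,\lambda\cdot v)=\partial_v\langle\psi\rangle_F$, and Gaussian integration by parts gives (a).

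A hinge has the form $h=(b+\lambda\cdot v)^+$ with $|v|\le\sqrt2$, so
$$(h(\lambda)-h(\lambda'))^2\le(h(\lambda)-h(\lambda'))\,(\lambda-\lambda')\cdot v.$$
Averaging over two independent draws gives $\operatorname{Var}_F(h)\le\operatorname{Cov}_F(h,\lambda\cdot v)$. Part (a) then gives (b) for hinges, and convexity of the variance extends it to averages.

Finally, $\frac{d}{du}\operatorname{Var}_{F+u\psi}(\lambda\cdot v)=\partial_v^2\langle\psi\rangle_{F+u\psi}$. Integrating by parts twice, and then integrating over $u\in[0,1]$, gives (c). $\square$

From now on we fix $k=(\theta,\Sigma)$ and omit $\theta$ from $h$ and $H$.

**Lemma 5.** *Suppose that $F=M_n+\lambda\cdot y+Y+\text{constant}$ is $O(T+|y|)$-Lipschitz, and that $|Y|\le H_n/2+b$ on $\Lambda$ for some $b\ge0$. Then*
$$\langle H_n\rangle_F\lesssim\delta_k(n)+|y|+b+\log T.$$

*Proof.* Let $\lambda^\circ$ maximize $M_n$. The definition of $\delta_k$ gives $M_n(\lambda)+H_n(\lambda)\le M_n(\lambda^\circ)+\delta_k(n)$. In particular, $H_n(\lambda^\circ)\le\delta_k(n)$. Hence
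$$F(\lambda)-F(\lambda^\circ)\le-H_n(\lambda)/2+O(\delta_k(n)+|y|+b).$$
Take $\langle\cdot\rangle_F$ of both sides and apply (8). $\square$

**Step 1: Interpolation.** Represent $n$ by $2T$ independent shipments, of which $T$ are fictitious. If $n$ is integral, give the others fixed types matching $n$, padding with empty shipments $(0,0)$. Otherwise, give each of them type $i$ with probability $n_i/T$ and make it empty with the remaining probability.

Let $J_j$ be the type of shipment $j$, and put
$$u_j=f_j-\bar f_{J_j},\qquad\Phi^\circ(n)=E\max_\Lambda\Big\{M_n+\sum_ju_j\Big\}.$$
We will prove that, for a constant $K_1$,
$$|\Phi^\circ(n)-\Psi_\Sigma(n)|\le K_1\big(\log T+\delta_k(n)/\sqrt T\big). \tag{9}$$

The functions $u_j$ are independent, centered, and bounded by one. They decompose as
$$u_j=\text{constant}+\lambda\cdot b_j-(h_j-\bar h_{J_j}),\qquad b_j=a_j^\theta-\bar a_{J_j}^\theta, \tag{10}$$
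where $\sum_jE\,b_jb_j^\top=S_\theta(n)$ and $\sum_jE\,h_j=H_n$. With an independent $G=\Sigma^{1/2}\zeta$, set
$$F_s=M_n+\sqrt s\sum_ju_j+\sqrt{1-s}\;\lambda\cdot G,\qquad\varphi(s)=E\,Z(F_s).$$
By (8), $\varphi(0)$ and $\varphi(1)$ are within $O(\log T)$ of $\Psi_\Sigma(n)$ and $\Phi^\circ(n)$, respectively. Since $Z$ is 1-Lipschitz in the supremum norm, $|\varphi(1)-\varphi(1-1/T)|\lesssim1$.

For $0<s<1-1/T$, Gaussian integration by parts gives
$$\varphi'(s)=\frac1{2\sqrt s}\sum_jE\langle u_j\rangle_{F_s}-\frac12E\operatorname{tr}\big(\Sigma\operatorname{Cov}_{F_s}(\lambda)\big). \tag{11}$$
Conditionally on the shipments, Lemma 4 applies with $\sigma^2=(1-s)\kappa^5T/300$.

**Step 2: The total size of the hinges.** For fixed $\lambda$, the sum $\sum_j(h_j-\bar h_{J_j})$ has independent, centered, bounded terms and variance $O(H_n(\lambda))$. By Freedman's inequality, its absolute value exceeds $H_n(\lambda)/2+z$ with probability at most $2e^{-z/K}$, for a constant $K$.

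Take a union bound over a grid of mesh $1/T$, and use the $O(T)$ Lipschitz bounds between grid points. This gives
$$\Big|\sum_j(h_j-\bar h_{J_j})\Big|\le H_n/2+b\quad\text{on }\Lambda,$$
with a random $b\ge0$ satisfying $Eb^2\lesssim\log^2T$. The vector $y=\sqrt s\sum_jb_j+\sqrt{1-s}\,G$ satisfies $E|y|^2\lesssim T$. Lemma 5 and Cauchy–Schwarz now give
$$E\big[\langle H_n\rangle_{F_s}|\zeta|\big]\lesssim\delta_k(n)+\sqrt T. \tag{12}$$

**Step 3: The contribution of one shipment.** Let $F^{j,\tau}$ be $F_s$ with the coefficient of $u_j$ changed to $\tau\in[0,\sqrt s]$. The function $F^{j,0}$ is independent of shipment $j$, so $E\langle u_j\rangle_{F^{j,0}}=0$. Therefore
$$E\langle u_j\rangle_{F_s}=\int_0^{\sqrt s}E\operatorname{Var}_{F^{j,\tau}}(u_j)\,d\tau. \tag{13}$$
By (10) and Lemma 4(a,b),
$$\big|E\operatorname{Var}_{F^{j,\tau}}(u_j)-E\operatorname{Var}_{F^{j,\tau}}(\lambda\cdot b_j)\big|\lesssim\frac{E\big[\langle h_j+\bar h_{J_j}\rangle_{F^{j,\tau}}|\zeta|\big]}\sigma\lesssim\frac{E\big[\langle Eh_j\rangle_{F_s}|\zeta|\big]}\sigma.$$
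For the last inequality, note that the densities for different $\tau$ agree within a factor $e^2$. We can thus pass to $\tau=0$, average over shipment $j$, and pass back to $\tau=\sqrt s$.

In the same way, use Lemma 4(c) to pass to $\tau=0$, replace $b_j$ by an independent copy, and pass back. This gives
$$E\operatorname{Var}_{F^{j,\tau}}(\lambda\cdot b_j)=E\operatorname{tr}\big(E[b_jb_j^\top]\operatorname{Cov}_{F_s}(\lambda)\big)+O(\sigma^{-2}).$$

**Step 4: Summation.** Insert these estimates into (13) and then (11). Using (12) and $E\operatorname{tr}\operatorname{Cov}_{F_s}(\lambda)\lesssim1/\sigma$, we obtain
$$|\varphi'(s)|\lesssim\frac T{\sigma^2}+\frac{\delta_k(n)+\sqrt T+\|\Sigma-S_\theta(n)\|}\sigma\lesssim\frac1{1-s}+\frac{1+\delta_k(n)/\sqrt T}{\sqrt{1-s}}.$$
Integration over $(0,1-1/T)$ proves (9).

Since $0\le\Psi_\Sigma(n)-\max_\Lambda M_n\lesssim\sqrt T$, we have
$$\Psi_k(n)=\Psi_\Sigma(n)+K_1\delta_k(n)/\sqrt T+O(1).$$
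By (9), $\Phi^\circ\le\Psi_k+O(\log T)$ for every $k$. For the pair in Lemma 2, (9) also gives $\Psi_k\le\Phi^\circ+O(\log T)$. Hence $|\Psi-\Phi^\circ|\lesssim\log T$. Part (a) now follows from (4), and part (b) from (9). $\square$

### A.4. Proof of Proposition 1

The formula for $B_{t+1}^k$ defines a concave function on $\mathbb R_+^m$, with coordinate slopes in $[-1-\kappa\nu,\kappa\nu]$. By Jensen's inequality,
$$\mathcal T_tB_{t+1}^k(x)\le\max_p\Big\{\mathcal R_t(p)+B_{t+1}^k\Big(x+\sum_ip_ie_i\Big)\Big\}.$$
We have $\tilde\rho_{ti}'\ge1+\kappa\nu$ on $(0,2\kappa]$ and $\tilde\rho_{ti}'\le-\kappa\nu$ on $[1-2\kappa,\infty)$. Clipping every $p_i/\alpha_{ti}$ to $[2\kappa,1-2\kappa]$ makes $\chi(p_0)=0$ and does not lower the objective. The right side therefore equals $B_t^k(x)$.

Let $U=U^0-K_2\log T$, and let $p$ attain $\mathcal T_tU_{t+1}(x)$. The lower bound in Lemma 1(b), with $Y=B_{t+1}^k-U_{t+1}$, gives
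$$e^{\beta_0B_t^k(x)}\ge e^{\beta_0\mathcal T_tU_{t+1}(x)}\sum_ip_ie^{\beta_0(B_{t+1}^k-U_{t+1})(x+e_i)}.$$
Summing over $k$ yields $U_t\ge\mathcal T_tU_{t+1}$.

At departure, $U_T\ge-\Psi\ge-\Phi-K_2\log T$ by Theorem 1(a). Thus $U^0$ is an upper function. Finally, $U\le B+\beta_0^{-1}\log|\mathcal K|$. $\square$

### A.5. Proof of Proposition 2

Write $n=n(q)$, let $k=(\theta,\Sigma)$ be the chosen pair, and let $X$ be the terminal state.

**Step 1: The counters.** Let $z_s$ be the vector $\bar a_i$ booked in period $s$ (zero if there is no sale), minus its conditional mean. Until $w$ is frozen,
$$y_{s+1}=y_s-N_sw_s+z_s,\qquad\text{so}\qquad w_{s+1}=w_s+\Gamma_{s+1}^{-1}z_s.$$
Thus $w$ is a martingale with mean zero and increments $O(T^{-1/2})$. In particular $|\bar a_i\cdot w_s|\le\kappa$, and (5) lies in $[\kappa,1-\kappa]$.

The conditional covariance of $z_s$ is at most $2N_s$. Since $N_s\preceq\Gamma_{s+1}$,
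$$\Gamma_{s+1}^{-1}N_s\Gamma_{s+1}^{-1}\preceq2\big(\Gamma_{s+1}^{-1}-\Gamma_s^{-1}\big).$$
The total conditional covariance of $w$ up to time $s$ is therefore at most $4\Gamma_s^{-1}\preceq4I/\sqrt T$. By Freedman's inequality, $w$ is frozen with probability at most $4e^{-\sqrt T/K}$, for a constant $K$. Moreover, $\mathcal E=\sum_sw_s^\top N_sw_s$ satisfies
$$E\mathcal E\le4\sum_s\operatorname{tr}(\Gamma_s^{-1}N_s)\le4\log\frac{\det\Gamma_t}{\det\Gamma_T}\lesssim\log T.$$

Because $Ew_s=0$, we have $EX=n$. Taylor's formula also shows that the expected revenue is at least $\operatorname{Rev}(q)-E\mathcal E/(2\nu)$. By Theorem 1(b), it remains to prove
$$E\Phi(X)\le\Psi_\Sigma(n)+O(\log T). \tag{14}$$

**Step 2: Concentration.** For a fixed vector $d$ indexed by types, put $v(d)=\sum_in_id_i^2$. The sum $\sum_i(X_i-n_i)d_i$ is a martingale plus the drift $-\sum_{s,i}p_{si}(\bar a_i\cdot w_s)d_i$. The drift is at most
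$$\min\Big\{\sqrt{\mathcal E\,v(d)},\ \kappa\sum_in_i|d_i|\Big\}$$
in absolute value. Except with probability $T^{-7}$, the martingale is $O(\sqrt{v(d)\log T}+\|d\|_\infty\log T)$.

Apply these bounds with $d_i$ equal to $\bar f_i(\lambda)$, $\bar h_i(\lambda)$, $\bar h_i(\lambda)-\bar h_i(\lambda')$, and the entries of $\operatorname{Cov}_i(a^\theta)$, for $\lambda,\lambda'$ in a grid of mesh $1/T$. Lipschitz continuity extends them to all of $\Lambda$ at an additive cost $O(1)$.

Put $Y=H_X-H_n$, and note that $v(\bar h(\lambda))\lesssim H_n(\lambda)$. On an event $\mathcal G$ of probability $1-O(T^{-2})$, the process $w$ is never frozen and, for all $\lambda,\lambda'$,
$$\delta_k(X)\lesssim\sqrt{T(\log T+\mathcal E)}, \tag{15}$$
$$|Y(\lambda)|\le H_n(\lambda)/2+O(\log T), \tag{16}$$
$$(Y(\lambda)-Y(\lambda'))^2\lesssim(\log T+\mathcal E)\sum_in_i\big(\bar h_i(\lambda)-\bar h_i(\lambda')\big)^2+|\lambda-\lambda'|^2\log^2T+1. \tag{17}$$
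Outside $\mathcal G$ we use $\Phi\le T$ and $\Psi_\Sigma\ge0$. Theorem 1 and (15) then give $E\Phi(X)\le E\Psi_\Sigma(X)+O(\log T)$.

**Step 3: Fluctuations that the counters do not control.** Let
$$\Delta=M_X-M_n=\text{constant}+\lambda\cdot y_T-Y,\qquad F_u=M_n+u\Delta+\lambda\cdot G,$$
where $G\sim N(0,\Sigma)$ is independent of $X$. Taylor's formula gives
$$Z(F_1)-Z(F_0)=\langle\Delta\rangle_{F_0}+\int_0^1(1-u)\operatorname{Var}_{F_u}(\Delta)\,du.$$
The first term has mean zero because $EX=n$. The integral is always at most $2\|\Delta\|_\infty=O(T)$, so the complement of $\mathcal G$ contributes $O(1)$.

On $\mathcal G$ we have $|y_T|=\sqrt T|w_T|\le\sqrt T$. Lemma 5 and (16) give $\langle H_n\rangle_{F_u}\lesssim\sqrt T+|G|$. Writing $E_G$ for expectation over $G$, Lemma 4(b) yields
$$E_G\sum_in_i\operatorname{Var}_{F_u}(\bar h_i)\lesssim1.$$
Average (17) over two independent draws from the density of $F_u$, and apply Lemma 4(a). We obtain
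$$E_G\operatorname{Var}_{F_u}(Y)\lesssim\log T+\mathcal E,\qquad E_G\operatorname{Var}_{F_u}(\lambda\cdot y_T)\lesssim\sqrt T\,|w_T|^2.$$
By Step 1, the right sides have expectations $O(\log T)$ and $O(1)$. With (8), this gives $E\Psi_\Sigma(X)\le\Psi_\Sigma(n)+O(\log T)$, which proves (14). $\square$

### A.6. Proof of Theorem 2

Proposition 2, applied to a plan attaining $B_t(x)$, gives $V\ge B-O(\log T)$. Together with Proposition 1, this proves the two displayed bounds.

To analyze the iteration, define
$$\Theta(q)=\operatorname{Rev}(q)-\Psi(n(q)),\qquad\Theta_j(q)=\operatorname{Rev}(q)-\Psi_{\Sigma_j}(n(q)).$$
Let $\|q\|^2=\sum_{s,i}\alpha_{si}q_{si}^2$ and $d_j=\|q^{j+1}-q^j\|$. The mismatch is $O(1)$-Lipschitz in the $\ell_1$ norm, and $\|n(q)-n(q^j)\|_1\le\sqrt T\|q-q^j\|$. Theorem 1(b) therefore gives
$$|\Theta(q)-\Theta_j(q)|\lesssim\log T+\|q-q^j\|. \tag{18}$$
Since $\Theta_j$ is $\nu$-strongly concave and $q^{j+1}$ is within one unit of its maximum,
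$$\Theta_j(q)\le\Theta_j(q^{j+1})+2-\frac\nu4\|q-q^{j+1}\|^2. \tag{19}$$

Take $q=q^{j+2}$ in (19), and use (18) to replace $\Theta_j$ by $\Theta_{j+1}$. Since $\Theta_{j+1}(q^{j+2})\ge\Theta_{j+1}(q^{j+1})-1$, we get
$$d_{j+1}^2\lesssim\log T+d_j+d_{j+1}.$$
As $d_0\le\sqrt T$, induction gives $d_j\lesssim\max\{\sqrt{\log T},\,T^{2^{-j}}\}$. Hence $d_j\lesssim\sqrt{\log T}$ once $j\ge\log_2\log_2T$.

By (18) and (19), every plan satisfies $\Theta(q)\le\Theta(q^{j+1})+O(\log T+d_j)$. Since $\max_q\Theta(q)=B_t(x)$, Proposition 2 gives the claimed optimality gap.

All required expectations are integrals in at most three dimensions, after $\xi$ is integrated out. Their integrands have polynomial Lipschitz constants, and maxima over $\Lambda$ are two-dimensional. Grids of polynomial size therefore compute them to any prescribed inverse-polynomial accuracy. A pair with mismatch $O(1)$ can be found by searching $\mathcal K$. Errors of $T^{-2}$ in the $\bar a_i$ leave Step 1 of A.5 intact and change $\Delta$ in Step 3 by $O(1/T)$.

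After discretization, each program is an explicit concave maximization over a box, with polynomial Lipschitz constant. The projected subgradient method solves it to accuracy $1/T$ in polynomial time. In particular, $U_t^0(x)$ can be computed deterministically to accuracy $1/T$ in polynomial time. $\square$

### A.7. Proof of Proposition 3

Put $\omega_{T+1}^\beta=0$. By the Markov property,
$$e^{-\beta\omega_t^\beta(x)}=e^{-\beta r_t(x)}E\big[e^{-\beta\omega_{t+1}^\beta(X_{t+1})}\,\big|\,X_t=x\big]. \tag{20}$$
Lemma 1(b) and (20) give
$$\mathcal T_t\big(U_{t+1}-\omega_{t+1}^{\beta_1}\big)\le U_t-\omega_t^{\beta_1},\qquad\mathcal T_t\big(U_{t+1}-\omega_{t+1}^{\beta_0}\big)\ge U_t-\omega_t^{\beta_0}.$$
Both $U-\omega^{\beta_1}$ and $U-\omega^{\beta_0}$ equal $-\Phi$ at time $T$. Thus $U'$ is an upper function, and backward induction gives
$$\omega^{\beta_1}\le U-V\le\omega^{\beta_0}. \tag{21}$$
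The first inequality implies $\omega^{\beta_1}\le D$, which is the last assertion of the proposition.

Let $R=\sum_{s\ge t}r_s(X_s)$. Since $R\ge0$, we have $e^{-\beta_1R}\le e^{-\beta_0R}$. Hence
$$\omega^{\beta_1}\ge\frac{\beta_0}{\beta_1}\,\omega^{\beta_0}\ge\frac{\beta_0}{\beta_1}(U-V),$$
which gives the factor $1-\beta_0/\beta_1$.

For the other factor, write $\omega=\omega^{\beta_1}$. By (20) and $\omega\le D$,
$$E\big[e^{-\beta_1\omega_{s+1}}\mid X_s\big]-e^{-\beta_1\omega_s}=e^{-\beta_1\omega_s}\big(e^{\beta_1r_s}-1\big)\ge\beta_1e^{-\beta_1D}r_s.$$
Take expectations and sum over $s=t,\dots,T$. This yields
$$\beta_1\omega_t\ge1-e^{-\beta_1\omega_t}\ge\beta_1e^{-\beta_1D}ER.$$
By Jensen's inequality and (21), $ER\ge\omega^{\beta_0}\ge U-V$. Therefore
$$U'-V\le(1-e^{-\beta_1D})(U-V)\le\beta_1D\,(U-V).\qquad\square$$

### A.8. Proof of Lemma 3

Round penalties down to multiples of $1/J$, where $J=\lceil4T/\varepsilon\rceil$. This changes $L$ by at most $\varepsilon/4$. Then round weights and volumes down to multiples of $\tau/T$, with $\tau$ chosen below.

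With soft capacities, the second rounding changes $L$ by $O(\tau)$. With hard capacities, the new cost lies between the costs for unrounded sizes at capacities $(C_w+\tau,C_v+\tau)$ and $(C_w,C_v)$. We show that these two costs rarely differ.

Fix the volume capacity, and suppose that raising $C_w$ by $\tau$ lowers the cost, to a value $z$. There are at most $TJ+1$ possible values of $z$. Consider the loaded sets that satisfy the volume constraint and have offloading cost at most $z$. The least weight of such a set lies in $(C_w,C_w+\tau]$.

A lightest set contains some shipment $j$. Its weight is $W_j+b_{jz}$, where $W_j$ is the weight of $j$ and $b_{jz}$ is the least weight of the other members among the sets containing $j$. The quantity $b_{jz}$ depends on shipment $j$ only through its volume and rounded penalty.

Fix $j$, $z$, and all other shipments. For each of the $J+1$ values of the rounded penalty, the condition $W_j+b_{jz}\in(C_w,C_w+\tau]$ confines $a_j$ to a set of area at most $\tau$. A union bound shows that the cost changes with probability at most
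$$T(TJ+1)(J+1)\,\tau/\kappa.$$
The same bound applies to the volume capacity. Since $0\le L\le T$, a suitable $\tau=(\varepsilon/T)^{O(1)}$ makes the total expected rounding error at most $\varepsilon/2$. The rounded problem is solved in time polynomial in $T/\varepsilon$ by dynamic programming over total weight and volume.

A scenario consists of $T$ independent rounded shipments of each type. State $x$ uses the first $x_i$ shipments of type $i$. Let $\hat\Phi(x)$ be the average rounded cost over independent scenarios. Property (3) holds in every scenario, and hence for $\hat\Phi$. There are at most $(T+1)^m$ terminal states. By Hoeffding's inequality and a union bound, $O(T^2\varepsilon^{-2}(m\log T+\log(1/\pi)))$ scenarios suffice. $\square$

### A.9. Proof of Theorem 3

Draw $\hat\Phi$ from Lemma 3 with accuracy $\varepsilon/8$, and suppose for now that the draw succeeds. Let $\hat V$ be the value function for this terminal cost, so that $|\hat V-V|\le\varepsilon/8$. In this proof, upper functions refer to $\hat\Phi$.

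**Step 1: A margin for numerical error.** Let $U$ be an upper function, and suppose that $|\tilde U-U|\le\eta/T$ at every state. The function
$$\tilde U_t+\big(2(T-t)+1\big)\eta/T \tag{22}$$
exceeds $U_t$ by an amount between $2(T-t)\eta/T$ and $2(T-t+1)\eta/T$. The operator $\mathcal T_t$ is monotone and commutes with adding constants. Hence (22) is an upper function, and it exceeds $U$ by at most $4\eta$.

Apply this with $\eta=1$ to the upper function $U^0+1$, computed as in A.6. By Theorem 2, we obtain an upper function $U^{(0)}$, computable in polynomial time, with $U^{(0)}-\hat V\le D_0=K_3\log T$ for a constant $K_3$.

**Step 2: One round.** Define
$$D_{j+1}=\min\Big\{\Big(1-\frac{\beta_0}{2\beta_1}\Big)D_j,\ 2\beta_1D_j^2\Big\},\qquad\eta_j=\min\Big\{\frac{\beta_0D_j}{8\beta_1},\ \frac{\beta_1D_j^2}4,\ 1\Big\}.$$
Suppose that $U^{(j)}$ is an upper function with $U^{(j)}-\hat V\le D_j$. Estimate the expectation in (6), with $\beta=\beta_1$, by the average over
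$$n_j=O\Big(e^{\beta_1D_j}(T/\eta_j)^2\big(m\log T+\log(1/\pi)\big)\Big)$$
independent paths. The uniform random numbers driving these paths are drawn once for this round and reused at every starting state. The estimate is then a fixed function of the state.

Each sampled quantity lies in $[0,1]$ and has mean at least $e^{-\beta_1D_j}$. There are at most $(T+1)^{m+1}$ pairs $(t,x)$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\pi$ the resulting estimate of $\omega^{\beta_1}$ is within $\eta_j/T$ at every state. We clip it to $[0,D_j]$, which preserves this accuracy.

Each transition vector and residual requires a separable concave maximization with one constraint. Bisection solves it to accuracy $\tau$ in time polynomial in $m$, $\log T$, and $\log(1/\tau)$. Errors of $\tau$ in the residuals and in the total variation of each transition change the sampled mean by $O(T\tau)$. Taking $\tau=e^{-\beta_1D_j}\eta_j/T^3$ absorbs them in the tolerance above.

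Subtract the estimate from $U^{(j)}$ and add the margin (22), with $\eta=\eta_j$, to obtain $U^{(j+1)}$. By Proposition 3 and Step 1, it is an upper function with
$$U^{(j+1)}-\hat V\le\min\Big\{\Big(1-\frac{\beta_0}{\beta_1}\Big)D_j,\ \beta_1D_j^2\Big\}+4\eta_j\le D_{j+1}.$$

**Step 3: Running time.** After $O(\log\log T)$ rounds, $2\beta_1D_j\le1/2$. From then on, $2\beta_1D_j$ is squared in each round. Stop at the first $J$ with $D_J\le\varepsilon/(4T)$. Then
$$J=O(\log\log(T/\varepsilon)),\qquad\sum_{j<J}D_j=O(\log T),\qquad\prod_{j<J}\eta_j^{-1}=(T/\varepsilon)^{O(1)}.$$
Use $\pi=\varepsilon/((J+1)T^2)$ in every round and in Lemma 3.

One evaluation of $U^{(j+1)}$ makes $O(mTn_j)$ calls to $U^{(j)}$, together with work polynomial in $m$, $T$, and $1/\varepsilon$. Multiplying over the rounds shows that an evaluation of $U^{(J)}$ takes time $(mT)^{O(J)}(T/\varepsilon)^{O(1)}$. Since
$$\log\log(T/\varepsilon)\le\log\log(mT)+\frac{\log(1/\varepsilon)}{\log(mT)},$$
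this time is $(mT)^{O(\log\log mT)}\varepsilon^{-O(1)}$. A price requires two such evaluations and one scalar maximization, which we carry out to accuracy $\varepsilon/(4T)$ over $[3\kappa,1-3\kappa]$.

**Step 4: Optimality gap.** Suppose that all draws succeed. Each clipped opportunity cost is then within $D_J$ of the corresponding opportunity cost of $\hat V$. The chosen prices lose at most $D_J+\varepsilon/(4T)$ in each period of the Bellman equation for $\hat V$, and hence at most $\varepsilon/2$ in total. Replacing $\hat\Phi$ by $\Phi$ adds at most $\varepsilon/4$ to the gap.

Some draw fails with probability at most $\varepsilon/T^2$. All sale probabilities still lie in $[3\kappa,1-3\kappa]$, where $|\rho_{ti}'|\le1/\nu$, and $0\le\Phi\le T$. The gap in that event is therefore $O(T)$, and its contribution to the expectation is at most $\varepsilon/4$. The expected optimality gap is at most $\varepsilon$. $\square$
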